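# Gradient-adjusted underdamped Langevin dynamics with stochastic gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-adjusted underdamped Langevin dynamics (GAUL) has a friction that grows with the Hessian of the potential. In several statistical problems, the covariance of the available gradient estimate is at most $\sigma^2$ times this same Hessian. We ask whether the friction removes the heat injected by such noise. We prove that it does so in part, and we find the exact exponent. For smooth strongly log-concave targets with condition number $\kappa$, and for $\sigma\ge1$, the Euler–Maruyama scheme for GAUL reaches the true target from a cold start in $\sigma^2\kappa^{3/4}$ iterations, up to a polynomial in the dimension, the inverse accuracy and $\log(\kappa\sigma)$. The overdamped and underdamped schemes need order $\sigma^2\kappa$ iterations. No choice of the GAUL parameters improves the exponent $3/4$, even in dimension three.

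## 1 Introduction

Bayesian computation often requires samples from $\pi\propto e^{-f}$ on $\mathbb R^d$ when only an unbiased estimate $\hat g_k$ of $\nabla f(x_k)$ is available. The basic method is stochastic gradient Langevin dynamics (SGLD) [21],
$$x_{k+1}=x_k-\eta\hat g_k+\sqrt{2\eta}\,\xi_k ,\tag{1.1}$$
with independent standard Gaussian vectors $\xi_k$. We choose units in which $\kappa^{-1}I\preceq\nabla^2f\preceq I$. The diffusion behind (1.1) then relaxes in time $\kappa$. Underdamped Langevin dynamics relaxes in time $\sqrt\kappa$ when its friction is of order $\kappa^{-1/2}$ [6], but so small a friction is slow to dissipate gradient noise.

Zuo, Osher and Li [23] introduced GAUL, motivated by primal-dual and Hessian-driven damping. With the identity preconditioner it is the Hessian-free high-resolution dynamics of [13]:
$$dx_t=(p_t-a\nabla f(x_t))\,dt+\sqrt{2a}\,dB^{(1)}_t,\qquad dp_t=-(\nabla f(x_t)+\gamma p_t)\,dt+\sqrt{2\gamma}\,dB^{(2)}_t .\tag{1.2}$$
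It preserves $\Pi=\pi\otimes\mathcal N(0,I)$. For Gaussian targets, exact gradients and
$$a=\frac{2}{1-\kappa^{-1/2}},\qquad \gamma=\frac a\kappa+\frac2{\sqrt\kappa},\tag{1.3}$$
they show that the Euler–Maruyama scheme approaches a biased target in order $\sqrt\kappa$ iterations, up to logarithms.

We ask whether the gradient adjustment also protects acceleration against gradient noise. The algorithm is
$$x_{k+1}=x_k+h(p_k-a\hat g_k)+\sqrt{2ah}\,\xi_k,\qquad p_{k+1}=p_k-h(\hat g_k+\gamma p_k)+\sqrt{2\gamma h}\,\zeta_k ,\tag{1.4}$$
where $\xi_k,\zeta_k$ are independent standard Gaussian vectors. It uses no preconditioner and no estimate of the noise covariance.

**Theorem 1.1 (Informal).** *Suppose the gradient noise is sub-Gaussian with covariance at most $\sigma^2\nabla^2f(x)$, where $\sigma\ge1$. Fix $d\ge3$ and a small total variation error.*

1. *SGLD, and (1.4) with $a=0$, need $\Omega(\sigma^2\kappa)$ iterations, even on Gaussian targets.*
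2. *With the parameters (1.3) and a suitable $h$, the scheme (1.4) needs only $\widetilde O(\sigma^2\kappa^{3/4})$ iterations.*
3. *Every choice of $(a,\gamma,h)$ needs $\widetilde\Omega(\sigma^2\kappa^{3/4})$ iterations in the worst case. This order is attainable only if $a$ is of order one, up to logarithms.*

Theorems 3.2 and 3.3 are the precise statements. Section 2 describes the noise model and related work. Section 3 proves the two bounds, with supporting lemmas proved in the appendices.

## 2 Preliminaries

### 2.1 Gradient noise dominated by the Hessian

Write $H=\nabla^2f$. We assume that $f$ is smooth, is minimized at $0$, and satisfies $\kappa^{-1}I\preceq H\preceq I$. Its higher derivatives are assumed bounded, but their size enters no estimate.

**Definition 2.1.** A *$\sigma$-oracle* returns $\hat g=\nabla f(x)+\mathsf n$ at $x$. The noise $\mathsf n$ is drawn afresh from a law depending measurably on $x$, and
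$$\mathbb E\,\mathsf n=0,\qquad \Sigma(x):=\mathbb E\,\mathsf n\mathsf n^T\preceq\sigma^2H(x),\qquad \mathbb E\,e^{u\cdot\mathsf n}\le e^{\sigma^2|u|^2/2}\quad(u\in\mathbb R^d).$$

For example, take $n$ observations from an exponential family $e^{x\cdot T(y)-A(x)}$ with intractable $A$, and a log-concave prior. Then $n\nabla^2A\preceq H$. Estimate $\nabla A(x)$ by averaging $T$ over $B$ independent draws from the model, as in [2]. The noise has covariance $(n^2/B)\nabla^2A$, and its log-moment generating function is
$$B\big[A(x+nu/B)-A(x)\big]-nu\cdot\nabla A(x)\le \frac{n}{2B}|u|^2 .$$
This is a $\sigma$-oracle with $\sigma^2=n/B$.

### 2.2 Hessian-driven damping and heating

The following heuristic is not used in the proofs. Without noise, (1.2) becomes
$$\ddot x+(\gamma+aH)\dot x+(1+a\gamma)\nabla f=0 .$$
In a direction of curvature $s$, both the noise covariance and the extra friction are proportional to $s$. For $a\asymp1$, the temperature therefore rises by at most order $\theta=\sigma^2h$. For $a=0$ it can rise by $\theta/\gamma$.

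This suggests that a small constant $\theta$ suffices, giving $\sigma^2\sqrt\kappa$ iterations. However, the stiffness and temperature of a fast direction may depend on two slow coordinates. The fast direction then acts as a heat engine and makes the slow coordinates rotate. Friction stops the rotation only when $\theta^2\lesssim\gamma$, which gives $1/(\gamma h)\gtrsim\sigma^2\kappa^{3/4}$.

**Remark 2.2.** Error bounds for stochastic gradient Langevin schemes in terms of the size of the noise appear in [8, 14, 18]. Ou and Wang [17] determine the query complexity in fixed dimension when only a variance bound $\sigma^2$ is given. It has a term linear in $\sigma^2\kappa$, so a variance bound alone does not permit acceleration. Domination by the Hessian is a familiar assumption in accelerated least squares [9]. Other samplers estimate the noise covariance and compensate for it [1, 22].

For exact gradients, [15] analyzes (1.2) and a discretization of it, and [3] obtains partial acceleration for a midpoint scheme. The papers [4, 19] prove non-acceleration results for heavy-ball schemes, and [19] constructs a Nesterov-type sampler. We know of no earlier result giving the exponent in Theorem 1.1.

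**Remark 2.3.** Our upper bound first corrects the reference measure, an idea used in [20, 7]. It then uses a functional of Dolbeault–Mouhot–Schmeiser type [10]. The correction relies on the Witten Laplacian [12] and a formula of Elworthy and Li [11]. The lower bound uses averaging with a perturbed test function. Currents driven by a position-dependent temperature are classical in physics [5], as is the destabilizing effect of rotational forces [16].

## 3 Analysis of GAUL with stochastic gradients

### 3.1 Problem set-up

As in [23], we start from $(x_0,p_0)\sim\mathcal N(0,I_{2d})$. A *tuning* is a triple $(a,\gamma,h)$ with $a,\gamma\ge0$, $h>0$ and $\gamma h\le1$. Set
$$\eta=ah,\qquad\varepsilon=\gamma h .$$
The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal constants.

**Definition 3.1.** Given $(d,\kappa,\sigma)$, a scheme is *$(N,\delta)$-accurate* if, for every $f$ as in Section 2.1 and every $\sigma$-oracle,
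$$\mathrm{TV}(\mathrm{law}(x_k),\pi)\le\delta\qquad\text{for all }N\le k\le2N .$$

The window excludes chains that only pass near $\pi$ at one instant.

**Theorem 3.2 (Upper bound).** *There are universal constants $C_1,C_2,C_3$ with the following property. Let $\kappa\ge4$, $\sigma\ge1$, $0<\delta<1$ and $\Lambda=C_3d\log(\kappa\sigma)/\delta$. Take $a,\gamma$ from (1.3) and $h=\sigma^{-2}\kappa^{-1/4}\Lambda^{-C_2}$. Then (1.4) is $(N,\delta)$-accurate for*
$$N=\lceil\Lambda\rceil\,\lceil\Lambda^{C_1}/\varepsilon\rceil\lesssim\sigma^2\kappa^{3/4}\Lambda^{1+C_1+C_2}.$$

**Theorem 3.3 (Lower bound).** *There are universal constants $\delta_0>0$ and $\kappa_0$ with the following property. Let $d\ge3$, $\kappa\ge\kappa_0$ and $\sigma\ge1$. Every $(N,\delta_0)$-accurate tuning with $a>0$ satisfies*
$$N\ge\frac{\sigma^2\min\{\kappa,\ \kappa^{3/4}(a+a^{-1})^{1/2}\}}{\log^C(\kappa\sigma)} .$$
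*For $a=0$, and for SGLD, accuracy requires $N\ge c\sigma^2\kappa$.*

### 3.2 Upper bound

We choose $C_1,C_2,C_3$ large, in this order. The generic constant $C$ does not depend on them. Put
$$\theta=\sigma^2h,\qquad\varepsilon_0=\theta^2h+\theta\varepsilon .$$
Then $e^{-\Lambda}\le h\le\theta\le\Lambda^{-C_2}$, $\eta\asymp h$, $\varepsilon\asymp h/\sqrt\kappa$ and
$$\varepsilon_0\le2\varepsilon\Lambda^{-C_2}.\tag{3.1}$$
Inequality (3.1) is the only place where the factor $\kappa^{-1/4}$ in $h$ is needed.

Let $P$ be the action of one step of (1.4) on Lebesgue densities, and let $T=e^{\eta\Delta_x}$. Write $\|\cdot\|_q$ for the norm of $L^q(\Pi)$ and $\|\cdot\|=\|\cdot\|_2$. Let $\nabla^*=-\nabla_x\cdot{}+\nabla f\cdot{}$, acting on matrices column by column, and let $\mathcal A=\nabla^*\nabla$.

For a signed or tensor-valued density $Z$, we write $Z=O_*(s)$ if
$$\|\nabla_p^j(Z/\Pi)\|_q\le\Lambda^Cs\qquad(0\le j\le j_0).$$
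Initially $q=\Lambda^4$ and $j_0=20$. Multiplication by $p$ or $\nabla f$, and the moves of Lemma A.1, preserve this notation and raise $1/q$ by $O(\Lambda^{-4})$. We compose $O(\Lambda)$ such operations, so $q$ stays above $\Lambda^3/C$. Fewer than twenty derivatives in $p$ are consumed.

We write $Y\in\mathcal S(s)$ if $\nabla_x^iY=O_*(sh^{-i/2})$ for $i=0,1,2$.

**Lemma 3.4 (One step).** *If $Z=O_*(s)$, then*
$$\begin{aligned}PZ=T\Big[&Z+h\nabla f\cdot\nabla_pZ-h\nabla_x\cdot\big((p-a\nabla f)Z\big)+\varepsilon\nabla_p\cdot(pZ+\nabla_pZ)\\&+\tfrac{h^2}2(\Sigma+\nabla f\nabla f^T):\nabla_p^2Z+\nabla_x\cdot O_*(\theta hs)+O_*(\varepsilon_0s)\Big]+\nabla_x^2:\mathcal YZ .\end{aligned}$$
*The map $\mathcal Y$ is linear, consumes no derivative in $p$, and satisfies $\mathcal YZ\in\mathcal S(\theta hs)$.*

The next lemma lets us use domination by the Hessian. Its constants depend on $\kappa$ only through a logarithm.

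**Lemma 3.5 (Decomposition).** *Let $q\ge2$ and $0<t_0\le\frac12$. Every vector field $b\in L^q(\pi)$ has a decomposition, linear in $b$,*
$$H^{1/2}b=(w+w_0)\nabla f+\nabla^*Y+r_0,$$
*with scalar $w,w_0$ and a matrix field $Y$, such that*
$$\|w\|_q+\|\nabla w\|_q+\|Y\|_q\lesssim d^2q\log(\kappa/t_0)\|b\|_q,\qquad\|w_0\|_q+\|r_0\|_q\lesssim\sqrt{qt_0}\,\|b\|_q .$$

These lemmas are proved in Appendices A and B.

**Proposition 3.6 (A nearly invariant measure).** *There is a positive function $\mu$ with $|\mu/\Pi-1|\le\sqrt\theta$ and $P\mu-\mu=\nabla_x\cdot U+r$, where for $q=\Lambda^{3/2}$*
$$\|U/\Pi\|_q\le\Lambda^C\theta h,\qquad\|\nabla_x\cdot U/\Pi\|_q\le\Lambda^C\theta\sqrt h,\qquad\|r/\Pi\|_q\le\Lambda^C\varepsilon_0 .$$

*Proof.* Write $Z\equiv0$ if $Z=\nabla_x\cdot U+O_*(\varepsilon_0)$ with $U=O_*(\theta h)$ and $\nabla_x\cdot U=O_*(\theta\sqrt h)$. Lemma A.1 gives $T\nabla_x\cdot O_*(\theta h)\equiv0$. Hence Lemma 3.4 implies
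$$PZ\equiv TZ+hT(\nabla f\cdot\nabla_pZ)+\nabla_x^2:\mathcal YZ\qquad\text{if }Z=O_*(\theta).\tag{3.2}$$

**Step 1: second derivatives in $x$.** Let $Y_0\in\mathcal S(hs)$ with $s\le\theta$. We construct $V=O_*(s)$ such that $\nu=\nabla_x\cdot V$ is $O_*(s)$ and
$$(P-1)\nu+\nabla_x^2:Y_0\equiv hT(\nabla f\cdot\nabla_p\nu).\tag{3.3}$$
Let $n=\lfloor\Lambda^{-10}/\eta\rfloor$, and define recursively
$$V_i=\sum_{0\le j<n}T^j\nabla_x\cdot Y_i,\qquad\nu_i=\nabla_x\cdot V_i,\qquad Y_{i+1}=\mathcal Y\nu_i .$$
For $j\ge1$, each derivative on $T^j$ costs $(jh)^{-1/2}$. Since $\log n\le\Lambda$, both $V_0$ and $\nu_0$ are $O_*(s)$. Each round multiplies the bounds by at most $\Lambda^C\theta\le e^{-1}$.

Take $J=\lceil3\Lambda\rceil$ and $V=\sum_{i<J}V_i$. We have $(T-1)\nu_i=(T^n-1)\nabla_x^2:Y_i$. By (3.2), the difference of the two sides of (3.3) is equivalent to
$$T^n\nabla_x^2:\sum_{i<J}Y_i+\nabla_x^2:Y_J .$$
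The first term is $\equiv0$ because derivatives on $T^n$ cost only $\Lambda^C$. The second is $O_*(\theta e^{-3\Lambda})$, hence $O_*(\varepsilon_0)$.

**Step 2: the error at $\Pi$.** For $Z=\Pi$, the first line in the bracket of Lemma 3.4 equals $(1-\eta\Delta_x)\Pi$. We also have
$$T(1-\eta\Delta_x)\Pi-\Pi=-\Delta_x\int_0^\eta te^{t\Delta_x}\Delta_x\Pi\,dt,\qquad\nabla f\nabla f^T\Pi=H\Pi-\nabla_x(\Pi\nabla f).$$
The integral belongs to $\mathcal S(h^2)$. Therefore, for some $Y_0\in\mathcal S(\theta h)$,
$$(P-1)\Pi\equiv\nabla_x^2:Y_0-\tfrac{h^2}2T\nabla_p\cdot\big((\Sigma+H)p\,\Pi\big).$$
Apply Step 1 with $s=\theta$, and use
$$\nabla f\cdot\nabla_p\nu=\nabla_x\cdot\big((\nabla f\cdot\nabla_p)V\big)-\nabla_p\cdot(HV).$$
This gives
$$(P-1)(\Pi+\nu)\equiv-hT\nabla_p\cdot(B\Pi),\qquad B=HV/\Pi+\tfrac h2(\Sigma+H)p .$$

**Step 3: the remaining force.** Since $\Sigma\preceq\sigma^2H\preceq\sigma^2I$, we have $\|H^{-1/2}\Sigma\|_{\rm op}\le\sigma^2$. Thus $B=H^{1/2}b$ with $b\Pi=O_*(\theta)$. Apply Lemma 3.5 for each $p$, with $t_0=\theta^2$. By linearity it commutes with $\nabla_p$. We obtain $w$ such that $w\Pi$ and $\nabla_x(w\Pi)$ are $O_*(\theta)$ and
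$$hT\nabla_p\cdot(B\Pi)\equiv hT\big(\nabla f\cdot\nabla_p(w\Pi)\big).$$
Moreover,
$$(T-1)(w\Pi)=\nabla_x\cdot\int_0^\eta e^{t\Delta_x}\nabla_x(w\Pi)\,dt\equiv0 .$$
Now (3.2) gives $(P-1)(\Pi+\nu+w\Pi)\equiv\nabla_x^2:\mathcal Y(w\Pi)$. Apply Step 1 again with $s=\theta^2$ to get $\nu'=O_*(\theta^2)$. This time the right side of (3.3) is $O_*(\varepsilon_0)$. Hence $\mu=\Pi+\nu+w\Pi+\nu'$ satisfies $(P-1)\mu\equiv0$.

Finally, replace $\mu$ by $\Pi$ wherever $|\mu/\Pi-1|>\sqrt\theta$. By Markov's inequality this set has $\Pi$-measure at most $e^{-\Lambda^3/C}$. By Hölder's inequality and Lemma A.1, the change in $(P\mu-\mu)/\Pi$ has $L^{\Lambda^{3/2}}$ norm at most $e^{-\Lambda^{3/2}/C}$. It can be included in $r$. ∎

For the rest of this subsection, $q=\Lambda^{3/2}$ and we omit additive errors of size $e^{-\Lambda^{3/2}/C}$. They remain negligible when multiplied by $e^{C\Lambda}$.

We use two consequences of $\Pi(|u|>e\|u\|_q)\le e^{-q}$, valid for $|G|\le e^{C\Lambda}$. First, $\|uG\|\le e\|u\|_q\|G\|$. Second, if $\|u-1\|_q\le\frac1{10}$, then the $L^2$ norms of $G$ under $u\Pi$ and $\Pi$ are comparable.

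**Lemma 3.7 (Dissipation).** *Let $z'$ be one step of (1.4) from $z=(x,p)$. For functions $0\le g,G\le e^{C\Lambda}$, put*
$$\mathcal D=\int\mathbb E\big(g(z)-G(z')\big)^2\mu(z)\,dz .$$
*There is a function $\bar G$ with*
$$\|\bar G\|\lesssim\|G\|,\qquad h\|\nabla_x\bar G\|^2+\varepsilon\|\nabla_p\bar G\|^2\lesssim\mathcal D,\qquad\|G-\bar G\|^2\le\Lambda^C\mathcal D .$$
*Moreover,*
$$100\Big|\int G^2(P\mu-\mu)\Big|\le\tfrac12\mathcal D+\varepsilon\Lambda^{-C_2/2}\int G^2\mu .\tag{3.4}$$

*Proof.* Split the position noise into two independent halves, and write $z'=y+(\sqrt\eta\,\xi',\sqrt{2\varepsilon}\,\zeta)$. Let $\bar G(y)=\mathbb E[G(z')\mid y]$. Gaussian integration by parts and Bessel's inequality give
$$\eta|\nabla_x\bar G|^2+2\varepsilon|\nabla_p\bar G|^2\le\mathrm{Var}(G(z')\mid y).$$
The right side has integral at most $\mathcal D$.

By Lemma A.1, when $z\sim\mu$, the points $y$ and $z'$ have densities relative to $\Pi$ within $\Lambda^C\sqrt\theta$ of $1$ in $L^q$. So does each fixed convex combination of them. This gives the first two bounds. For the third, write
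$$G(z')-\bar G(z')=[G(z')-\bar G(y)]-[\bar G(z')-\bar G(y)]$$
and integrate $\nabla\bar G$ along the segment from $y$ to $z'$.

By Proposition 3.6,
$$\int G^2(P\mu-\mu)=\int(G^2-\bar G^2)\nabla_x\cdot U-2\int\bar G\,U\cdot\nabla_x\bar G+\int G^2r .$$
In absolute value this is at most $\Lambda^C(\theta\sqrt{h\mathcal D}\,\|G\|+\varepsilon_0\|G\|^2)$. Young's inequality and (3.1) give (3.4). ∎

The next lemma is proved in Appendix C. Write $[\psi]=\|\nabla\psi\|+\|\nabla^2\psi\|$.

**Lemma 3.8 (Mass and momentum).** *Let $\rho=(u(x)+u^\perp(x,p))\Pi$, where $u^\perp$ has mean zero in $p$ and $|u|,|u^\perp|\le e^{C\Lambda}$. For a function $\psi(x)$ and a vector field $W(x)$,*
$$\Big|\int\psi\,(P\rho-\rho)\Big|\le h\Lambda^C\|\rho/\Pi\|\,[\psi],$$
$$\Big|\int p\cdot W\,\big(P\rho-(1-\varepsilon)\rho\big)+h\langle u,\nabla^*W\rangle\Big|\le h\Lambda^C\big(\|u^\perp\|+\sqrt\theta\|u\|\big)[W].$$

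*Proof of Theorem 3.2.* **Step 1: truncation.** Let $\rho_0$ be the initial density. It satisfies $\rho_0\le\kappa^{d/2}\Pi\le e^\Lambda\mu$. With $M=e^{2\Lambda}$, define
$$\rho_{k+1}=\min(P\rho_k,M\mu),\qquad g_k=\rho_k/\mu,\qquad l_k=\int(P\rho_k-\rho_{k+1}).$$
The density of the true chain dominates $\rho_k$.

For $n\ge2$ and $s,t\ge0$, the inequality of arithmetic and geometric means gives
$$(s^{n/2}-t^{n/2})^2\le s^n+(n-1)t^n-nst^{n-1}.$$
Apply it with $s=g_k(z)$ and $t=g_{k+1}(z')$, and integrate against $\mu$. Note that
$$\int g_{k+1}^{n-1}P\rho_k=\int g_{k+1}^n\mu+M^{n-1}l_k .$$
For $n\in\{2,100\}$, inequality (3.4) with $(g,G)=(g_k^{n/2},g_{k+1}^{n/2})$ yields
$$(1-\varepsilon\Lambda^{-C_2/2})\int g_{k+1}^n\mu+\tfrac12\mathcal D_k^{(n)}+M^{n-1}l_k\le\int g_k^n\mu ,\tag{3.5}$$
where $\mathcal D_k^{(n)}$ is the corresponding $\mathcal D$. Over $2N$ steps the accumulated growth factor is at most $1+\Lambda^{-3}$.

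The case $n=100$ gives $\sum_{k<2N}l_k\le e^{-90\Lambda}$. Since $\|P\rho_k/\Pi\|_4\lesssim M$, interpolation gives
$$\|(P\rho_k-\rho_{k+1})/\Pi\|\le e^{-25\Lambda}.\tag{3.6}$$

**Step 2: hypocoercivity.** Put
$$\mathcal E_k=\int g_k^2\mu,\qquad e_k^2=\frac{\mathcal D^{(2)}_{k-1}}{\varepsilon}+\theta\mathcal E_k,\qquad u_k=\frac1\pi\int\rho_k\,dp,\qquad j_k=\frac1\pi\int p\,\rho_k\,dp .$$
Let $c_k=\int\rho_k$ and $\chi_k=\|u_k-c_k\|$. Note that $\mathcal E_k\ge\frac12$.

Take $\bar G$ from Lemma 3.7 for $G=g_k$, and let $\bar u_k$ be its Gaussian average in $p$. The Gaussian Poincaré inequality gives
$$\|\rho_k/\Pi-u_k\|+\|j_k\|+\|u_k-\bar u_k\|+\|\nabla\bar u_k\|\lesssim e_k .\tag{3.7}$$

We use the Poincaré inequality $\mathcal A\succeq\kappa^{-1}$ on centered functions. We also use two consequences of Bochner's identity and $0\preceq H\preceq I$:
$$\|\nabla^2\phi\|\le\|\mathcal A\phi\|,\qquad\|\nabla^*V\|^2\le\|\nabla V\|^2+\|V\|^2 .$$
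Let $R=(1+\mathcal A)^{-1}$ act componentwise, and define
$$\phi_k=\mathcal A^{-1}(u_k-c_k),\qquad W_k=R\nabla\phi_k,\qquad F_k=\langle j_k,W_k\rangle .$$
The spectral theorem gives $\|W_k\|\le\sqrt\kappa\,\chi_k$ and $[W_k]+\|W_k-\nabla\phi_k\|\lesssim\chi_k$. In particular, $|F_k|\lesssim\sqrt\kappa\min(\mathcal E_k,e_k\chi_k)$. By (3.7),
$$\begin{aligned}\langle u_k,\nabla^*W_k\rangle&=\chi_k^2+\langle\nabla\bar u_k,W_k-\nabla\phi_k\rangle+\langle u_k-\bar u_k,\nabla^*(W_k-\nabla\phi_k)\rangle\\&=\chi_k^2+O(e_k\chi_k).\end{aligned}$$

Next,
$$F_{k+1}-F_k=\int p\cdot W_k\,(\rho_{k+1}-\rho_k)+\int\psi\,(\rho_{k+1}-\rho_k),\qquad\psi=\mathcal A^{-1}\nabla^*Rj_{k+1}.$$
Here $[\psi]\lesssim\|j_{k+1}\|\lesssim e_{k+1}$. By (3.6) we may replace $\rho_{k+1}$ by $P\rho_k$ in both integrals. Lemma 3.8 then gives
$$F_{k+1}-F_k\le-h\chi_k^2+h\Lambda^C(e_k+e_{k+1})\sqrt{\mathcal E_k}.\tag{3.8}$$

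**Step 3: iteration.** Consider a block of $\lceil\Lambda^{C_1}/\varepsilon\rceil$ steps, and let $\mathcal E$ be the value of $\mathcal E_k$ at its start. By (3.5), throughout the block $\mathcal E_k\lesssim\mathcal E$, and the average of $e_k^2$ is $O((\Lambda^{-C_1}+\theta)\mathcal E)$. Sum (3.8) over the block. For $C_1,C_2$ large, the average of $\chi_k^2+e_k^2$ is at most $\Lambda^{-3}\mathcal E$.

At some time in the block we therefore have $\|\rho_k/\Pi-c_k\|^2\lesssim\Lambda^{-3}\mathcal E$, and so $\mathcal E_k\le1+C\Lambda^{-3}\mathcal E$. By (3.5), this bound persists with a larger constant.

After $\lceil\Lambda\rceil$ blocks, $\mathcal E_k\le1+C\Lambda^{-3}$ for all $N\le k\le2N$. Thus $\int(\rho_k-\mu)^2/\mu\lesssim\Lambda^{-3}$. Adding the lost mass and the distance from $\mu$ to $\Pi$ gives
$$\mathrm{TV}(\mathrm{law}(x_k,p_k),\Pi)\le C\Lambda^{-3/2}\le\delta .\qquad∎$$

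### 3.3 Lower bound

We first record what Gaussian targets require. SGLD is included as the case $h=\varepsilon=0$, $\eta>0$. The proof is in Appendix C.

**Lemma 3.9.** *Let $\delta_0$ be small and $\kappa$ large. If the scheme is $(N,\delta_0)$-accurate on Gaussian targets and $N\le c\sigma^2\kappa$, then*
$$\varepsilon+\frac1N\lesssim\frac{h^2N}\kappa,\qquad\sigma^2(\eta^2+h^2)\lesssim\delta_0\eta .$$

The first inequality fails for SGLD and the second fails for $a=0$. This proves the last assertion of Theorem 3.3.

Now let $a>0$. In this subsection put $\Lambda=\log(\kappa\sigma)$ and $M=\Lambda^{C_4}$, with $C_4$ large. Suppose that an accurate tuning has
$$N\le M^{-2}\sigma^2\min\{\kappa,\kappa^{3/4}(a+a^{-1})^{1/2}\}.$$
Define
$$\theta=\sigma^2h(a+a^{-1}),\qquad\varrho=\frac\eta{1+a^2},\qquad\omega=\frac{\sigma^2h^2}M=\frac{\theta\varrho}M,\qquad\lambda=\frac{\omega^2}{h^2},\qquad\varepsilon'=\varepsilon+\eta\lambda .$$
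Lemma 3.9 gives $\theta\lesssim\delta_0$, so $\eta$ and $h^2/\eta$ are small. It also gives $h\gtrsim\sqrt\kappa/N$. Substitution yields
$$\frac2\kappa\le\lambda\le\frac1{M^2},\qquad\varepsilon+\frac1N\lesssim\frac{\theta\omega}{M^3},\qquad\omega^2\le\varepsilon'\lesssim\frac{\theta\omega}M .\tag{3.9}$$

**The target and the oracle.** For $s$ near $\frac12$, set
$$Q_s(z,q)=sz^2-hszq+\big(1-\tfrac12(\eta-h^2)s\big)q^2,\qquad D(s)=s^2(\eta-h^2)\big(2-\eta s+\tfrac12h^2s\big).$$
Expanding both sides verifies that
$$Q_s(z+hq-\eta sz,\ q-hsz)=Q_s(z,q)-D(s)z^2 .\tag{3.10}$$
Put
$$X(s)=\frac{2\eta s}{D(s)},\qquad\Theta(s)=\frac{\sigma^2Q_s(\eta,h)}{4D(s)} .$$
Then $D\asymp\eta$, $\Theta\asymp\theta$, and $X$ has bounded derivatives.

Let $\mathcal U=\{v\in\mathbb R^2:v_1\ge\frac12,\ |v|\le9\}$. Fix three smooth compactly supported functions:

- $r:\mathbb R^2\to[0,1]$, equal to $1$ on $\mathcal U$ and supported in $\{v_1>\frac14\}$;
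- $\psi:\mathbb R^2\to\mathbb R$, equal to $v_2$ near the support of $r$ and to $0$ near the origin;
- $\chi_0:\mathbb R\to\mathbb R$, equal to $z^2/2$ on $[-1,1]$.

Set $s(v)=\frac12+\Lambda^{-9}\psi(v)$ and $\chi(z)=\Lambda^8\chi_0(z/\Lambda^4)$. For $x=(u,z)\in\mathbb R^2\times\mathbb R$ and $v=\sqrt\lambda\,u$, define
$$f(u,z)=\frac{|v|^2}2+\frac{z^2}4+\big(s(v)-\tfrac12\big)\chi(z)-\frac12\int_{1/2}^{s(v)}X(t)\,dt .$$
In the variables $(v,z)$, the last two terms are $O(1/\Lambda)$ together with their first two derivatives. Hence
$$\mathrm{diag}(\lambda/2,\lambda/2,1/4)\preceq\nabla^2f\preceq I,$$
the minimizer is $0$, and the law of $v$ under $\pi$ is $o(1)$-close to $\mathcal N(0,I_2)$.

The oracle adds $\mathcal N(0,\sigma^2r(v)^2/4)$ noise to $\partial_zf$. It is a $\sigma$-oracle. For $d>3$, append independent standard Gaussian coordinates.

**The dynamics.** Let $p\in\mathbb R^2$ and $q\in\mathbb R$ be the momenta of $u$ and $z$. "With high probability" means with probability tending to $1$ as $\kappa\to\infty$, uniformly in $\sigma$.

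Condition each standard Gaussian variable used by these coordinates up to time $2N$ to lie in $[-\Lambda,\Lambda]$. This event has high probability. The variables remain independent and centered, and their variances change by a negligible $O(e^{-\Lambda^2/3})$. By Azuma's inequality, with high probability, a martingale with increments at most $b$ changes by at most $\Lambda b\sqrt{k-j}$ between all times $j<k\le2N$.

The vector $Z_k=v_k+ip_k\in\mathbb C^2$ satisfies
$$Z_{k+1}=e^{-i\omega}(Z_k-i\omega w_k)+O\big(\varepsilon'(1+|Z_k|)\big)+m_k .\tag{3.11}$$
Here the $m_k$ are martingale differences of size $O(\Lambda\sqrt{\varepsilon'})$, and
$$w_k=\big(\chi(z_k)-\tfrac12X(s(v_k))\big)\nabla s(v_k)=O(1/\Lambda).$$
Define
$$k_0=N+2\lceil\Lambda^2/\varrho\rceil,\qquad\ell=\lceil\Lambda^{10}/(\theta\omega)\rceil,\qquad\tau=\min\{k\ge N:|Z_k|>\Lambda^2\}.$$
By (3.9), $k_0-N\le1/\omega$ and $k_0+\ell+2/\omega\le2N$.

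**Lemma 3.10.** *With high probability, $|z_k|+|q_k|\lesssim\Lambda^3$ for $k_0\le k\le\min(\tau,2N)$.*

The proof is in Appendix C.

*Proof of Theorem 3.3.* **Step 1: consequences of accuracy.** By (3.11), with high probability
$$Z_{k+j}=e^{-i\omega j}Z_k+o(1+|Z_k|)\qquad(j\le2/\omega).$$
Thus $|Z_k|\le15$ whenever $|v|\le10$ both at time $k$ and a quarter period later. For $\delta_0\le0.01$, accuracy shows that $|Z_N|$ and $|Z_{k_0+\ell}|$ are both at most $15$ with probability at least $0.9$.

Accuracy also gives $\mathbb P(v_k\in\mathcal U)\ge0.28$ throughout the window. With probability at least $0.2$, therefore, $v_k\in\mathcal U$ for at least a tenth of the times $k_0\le k<k_0+\ell$.

We work on the intersection of these two events with all the high-probability events used here. It has positive probability. On it, $|Z_{k_0}|\le16$ and $\tau>k_0$.

**Step 2: averaging.** Put
$$\bar w(v)=\tfrac12\Theta(s(v))\,r(v)^2\nabla s(v),\qquad\Phi_k=e^{i\omega k}\,\frac{Q_{s(v_k)}(z_k,q_k)}{2D(s(v_k))}\,\nabla s(v_k).$$
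For $k_0\le k<\min(\tau,k_0+\ell)$, Lemma 3.10 gives $\chi(z_k)=z_k^2/2$ and $|\Phi_k|\le\Lambda^C/\eta$. Identity (3.10) and Taylor expansion in $v$ give
$$\Phi_{k+1}-\Phi_k=-e^{i\omega k}\big(w_k-\bar w(v_k)\big)+O(\Lambda^C\omega/\eta)+m_k',$$
with martingale differences $|m'_k|\le\Lambda^C/\sqrt\eta$. Indeed, the position noise and the oracle noise add $DX$ and $D\Theta r^2$ to the conditional mean of $Q_s$. Friction, the motion of $v$ and the change of phase produce the stated error.

Since $\ell\omega^2/\eta\lesssim\Lambda^{10}/M$, every partial sum over this range satisfies
$$\omega\Big|\sum_ke^{i\omega k}\big(w_k-\bar w(v_k)\big)\Big|\le\Lambda^C\Big(\frac\omega\eta+\frac{\ell\omega^2}\eta+\omega\sqrt{\frac\ell\eta}\Big)\le\frac{\Lambda^C}{\sqrt M}.$$

Define $\bar Z_{k_0}=Z_{k_0}$ and $\bar Z_{k+1}=e^{-i\omega}(\bar Z_k-i\omega\bar w(v_k))$. Since also $\ell\varepsilon'\lesssim\Lambda^{10}/M$, equation (3.11) gives
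$$|Z_k-\bar Z_k|\le\Lambda^C/\sqrt M\qquad(k_0\le k\le\min(\tau,k_0+\ell)).$$
Moreover, $|\bar w|\lesssim\theta\Lambda^{-9}$, so $|\bar Z_k|\lesssim\Lambda$. Hence $\tau>k_0+\ell$.

**Step 3: angular momentum.** Let $J(v+ip)=v\wedge p=v_1p_2-v_2p_1$. It is unchanged by multiplication by a phase, so
$$J(\bar Z_{k+1})-J(\bar Z_k)=-\omega\,\mathrm{Re}\,\bar Z_k\wedge\bar w(v_k).$$
For $C_4$ large, Step 2 then gives
$$J(Z_{k_0})-J(Z_{k_0+\ell})=\omega\sum_{k_0\le k<k_0+\ell}v_k\wedge\bar w(v_k)+o(1).$$
The quantity $v\wedge\bar w(v)=\frac12\Lambda^{-9}\Theta r^2v_1$ is nonnegative, and is at least $c\theta\Lambda^{-9}$ on $\mathcal U$. The right side is therefore at least $c\Lambda$. The left side is bounded by a universal constant. This is a contradiction for large $\kappa$. ∎

## 4 Conclusions

For gradient noise dominated by the Hessian, the gradient adjustment lowers the cost of Euler–Maruyama sampling from $\sigma^2\kappa$ to $\sigma^2\kappa^{3/4}$. The values of $a$ and $\gamma$ proposed in [23] for noiseless Gaussian problems attain the optimal exponent. The obstruction to a smaller exponent already occurs for potentials uniformly close to a quadratic.

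We have not optimized the powers of $d$, $1/\delta$ and the logarithm, and we make no optimality claim for $\sigma<1$. The lower bound concerns (1.4) with constant parameters. It does not cover methods that learn a preconditioner or compensate for the noise covariance.

## Appendix A. Estimates for the Euler–Maruyama step

We use the notation of Section 3.2.

**Lemma A.1.** *Let $0<t\le\Lambda^{-10}$. Consider a move $(x,p)\mapsto(x+v+\sqrt{2t}\,\xi,\tilde p)$ of the following form.*

- *Either $\tilde p=p$, or $\tilde p=(1-\varepsilon)p-h\hat g+b\zeta$ with $0\le b\le\sqrt{2\varepsilon}$.*
- *The vector $v$ is a linear combination of $p,\nabla f(x),\mathsf n$ with coefficients $O(\sqrt{th})$.*

*Let $\mathcal T$ be its action on densities. We allow a weight that is a polynomial of bounded degree, with bounded coefficients, in $p,\nabla f,\mathsf n/\sigma,\xi$. For $i\le2$, $j_0\le20$, $q\ge2$ and $1/q'=1/q+\Lambda^{-4}$,*
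$$\max_{j\le j_0}\|\nabla_p^j(\nabla_x^i\mathcal TZ/\Pi)\|_{q'}\le\Lambda^Ct^{-i/2}\max_{j\le j_0}\|\nabla_p^j(Z/\Pi)\|_q .$$
*If there is no weight and $t\le\eta$, then $\|\mathcal T\Pi/\Pi-1\|_{\Lambda^4}\le\Lambda^C\sqrt\theta$.*

*Proof.* Given the endpoint $z'=(x',p')$, set $x=x'-\sqrt{2t}\,\xi$, draw $\mathsf n$ at $x$, draw $\zeta$, and solve $\tilde p=p'$ for $p$. With $z=(x,p)$,
$$(\mathcal TZ/\Pi)(z')=\mathbb E\big[(Z/\Pi)(z)\,R_1R_2\cdot\text{polynomial}\big].$$
Here $R_1$ is $\Pi(z)/\Pi(z')$ times the Jacobian in $p$, and
$$R_2=\exp\Big(\frac{v\cdot\xi}{\sqrt{2t}}-\frac{|v|^2}{4t}\Big).$$
For $z'\sim\Pi$, a change of variables gives $\mathbb E[|u(z)|^qR_1]=\|u\|_q^q$.

Let $\Xi=|p'|+|\nabla f(x')|+|\mathsf n|/\sigma+|\xi|+|\zeta|$. Since $\nabla f$ is $1$-Lipschitz,
$$|\log R_1|+|\log R_2|\lesssim(\sqrt t+\sqrt\theta)(d+\Xi^2).$$
Also $\mathbb Ee^{\Xi^2/C}\le C^d$. For the gradient term, this follows from $|\nabla f|^2\le2(f-f(0))$ and the convexity bound $\mathbb E_\pi e^{(f-f(0))/2}\le2^d$. Since $\sqrt t+\sqrt\theta\le2\Lambda^{-5}$, Hölder's inequality proves both claims without derivatives.

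A derivative in $x'$ falls on the Gaussian kernel and costs $t^{-1/2}$ times a polynomial. A derivative in $p'$ either falls on $Z/\Pi$ or produces a polynomial. The law of $\mathsf n$ is never differentiated. ∎

*Proof of Lemma 3.4.* Put $v=h(p-a\hat g)$, and let $p'$ be the new momentum. For a test function $G$,
$$\int G\,PZ=\int Z\,\mathbb E\,(TG)(x+v,p').$$
Expand in $v$:
$$(TG)(x+v,p')=(TG)(x,p')+v\cdot\nabla_xTG(x,p')+\int_0^1(1-t)\,vv^T:\nabla_x^2TG(x+tv,p')\,dt .$$
The last term defines $\nabla_x^2:\mathcal YZ$. Since $v$ has size $h\sigma$ and $h^2\sigma^2=\theta h$, Lemma A.1 gives the stated properties of $\mathcal Y$.

For fixed $x$ and $\mathsf n$, the momentum update sends $Z$ to
$$(1-\varepsilon)^{-d}\,\mathbb E_\zeta Z\Big(x,\frac{p+h\hat g-\sqrt{2\varepsilon}\,\zeta}{1-\varepsilon}\Big).$$
By Taylor's formula in $p$, this equals
$$Z+h\hat g\cdot\nabla_pZ+\tfrac{h^2}2\hat g\hat g^T:\nabla_p^2Z+\varepsilon\nabla_p\cdot(pZ+\nabla_pZ)$$
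plus a remainder. Estimated as in Lemma A.1, the remainder has size $(h^3\sigma^3+\varepsilon h\sigma+\varepsilon^2)s\lesssim\varepsilon_0s$. Averaging over $\mathsf n$ accounts for the first term of the expansion.

For the second term, the same update sends $vZ$ to a density whose mean over $\mathsf n$ is $h(p-a\nabla f)Z+O_*(h^2\sigma^2s)$. Integration by parts in $x$ finishes the proof. ∎

## Appendix B. A decomposition lemma

*Proof of Lemma 3.5.* By density we may take $b$ smooth and compactly supported. Let $dX_t=-\nabla f(X_t)\,dt+\sqrt2\,dB_t$, and let $J_t=\partial X_t/\partial X_0$, so that $\dot J_t=-H(X_t)J_t$. For a unit vector $v$,
$$|J_tv|\le e^{-t/\kappa},\qquad\int_0^\infty|H^{1/2}(X_t)J_tv|^2dt\le\tfrac12 .\tag{B.1}$$
Define $S_tu=\mathbb Eu(X_t)$ and $\vec S_tV=\mathbb E[J_t^TV(X_t)]$. These semigroups are self-adjoint in $L^2(\pi)$, are contractions in $L^q(\pi)$, and satisfy $\nabla S_t=\vec S_t\nabla$. With $(\operatorname{curl}V)_{ij}=\partial_iV_j-\partial_jV_i$, the generator of $\vec S_t$ is
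$$-(\mathcal A+H)=-(\nabla\nabla^*+\nabla^*\operatorname{curl}).$$

Let $M_v=(\sqrt2\,t)^{-1}\int_0^tJ_sv\cdot dB_s$. Its $L^q$ norm is $O(\sqrt{q/t})$. Integration by parts on Wiener space gives the Bismut formulas (see [11])
$$\partial_vS_tu=\mathbb E[u(X_t)M_v],\qquad\operatorname{curl}\vec S_tV(v,v')=\mathbb E\big[V(X_t)\cdot(M_vJ_tv'-M_{v'}J_tv)\big].$$
To check them, shift the Brownian motion with velocity $J_sv/(\sqrt2\,t)$. This moves $X_s$ by $(s/t)J_sv$. The resulting variation of $J_tv'$ is symmetric in $v,v'$, as is $\partial_vJ_tv'$, so both drop out of the curl.

By Hölder's inequality, $\nabla S_t$ has norm $O(\sqrt{q/t})$ on $L^q$ and on $L^{q/(q-1)}$. Duality and the second formula give the following operator norms on $L^q$:
$$\|\nabla^*\vec S_t\|\lesssim\sqrt{q/t},\qquad\|\operatorname{curl}\vec S_t\|\lesssim d/\sqrt t,\qquad\|\nabla\nabla^*\vec S_t\|\lesssim q/t .\tag{B.2}$$
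The last bound uses $\nabla\nabla^*\vec S_t=\nabla S_{t/2}\nabla^*\vec S_{t/2}$.

Put $I_t=\int_0^t\vec S_s(H^{1/2}b)\,ds$. Contractivity, (B.1) and the Cauchy–Schwarz inequality in time give
$$\|I_t\|_q\le\min(t,\sqrt{dt})\,\|b\|_q .$$
Since $I_{2t}-I_t=\vec S_tI_t$, each of $\nabla^*$, $\operatorname{curl}$ and $\nabla\nabla^*$ sends $I_{2t}-I_t$ to a field of norm $O(d^2q\|b\|_q)$, uniformly in $t$.

Let $t_1=2^nt_0$ be the first such number above $\kappa\log(1/t_0)$, so that $n\lesssim\log(\kappa/t_0)$. Then
$$H^{1/2}b=\nabla\nabla^*I_{t_1}+\nabla^*\operatorname{curl}I_{t_1}+r_0,\qquad r_0=\vec S_{t_1}(H^{1/2}b),$$
and $\|r_0\|_q\le t_0\|b\|_q$. Set
$$w=\nabla^*(I_{t_1}-I_{t_0}),\qquad w_0=\nabla^*I_{t_0},\qquad Y=\operatorname{curl}I_{t_1}-(w+w_0)I .$$
The decomposition follows from $\nabla u=u\nabla f-\nabla^*(uI)$. The bounds follow by summing over the dyadic intervals and integrating the first two estimates of (B.2) over $[0,t_0]$. ∎

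## Appendix C. Postponed proofs

*Proof of Lemma 3.8.* Let $D=x'-x$. It has size $\sqrt h$ and conditional mean $h(p-a\nabla f)$. Thus
$$\mathbb E\psi(x')-\psi(x)=h(p-a\nabla f)\cdot\nabla\psi(x)+\int_0^1(1-t)\,\mathbb E\big[D^T\nabla^2\psi(x+tD)D\big]dt .$$
Apply Lemma A.1 to the move $x\mapsto x+tD$ with weight $DD^T/h$. It sends $\rho$ to a density whose ratio to $\Pi$ has $L^2$ norm at most $\Lambda^C\|\rho/\Pi\|$. The small loss in the exponent is removed by interpolation with $|\rho/\Pi|\le2e^{C\Lambda}$. The Cauchy–Schwarz inequality gives the first claim.

For the second claim, write
$$\begin{aligned}\mathbb E[p'\cdot W(x')]-(1-\varepsilon)p\cdot W(x)={}&-h\nabla f\cdot W(x)+\mathbb E\big[(p'-p)\cdot(W(x')-W(x))\big]\\&+p\cdot\mathbb E[W(x')-W(x)] .\end{aligned}$$
The first term integrates to $-h\langle u,\nabla f\cdot W\rangle$.

In the second term $\zeta$ averages out, and the rest of $p'-p$ has size $h\sigma$. Its contribution is at most $\Lambda^Ch\sigma\sqrt h\,\|\rho/\Pi\|[W]$, and $\sigma\sqrt h=\sqrt\theta$.

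Against $u^\perp\Pi$, the third term contributes at most $h\Lambda^C\|u^\perp\|[W]$, as in the first claim. Against $u\Pi$, note that $x''=x'-hp$ is independent of $p$, so $p\cdot(W(x'')-W(x))$ has mean zero. What remains is
$$h\int_0^1p^T\nabla W(x''+thp)\,p\,dt .$$
Replacing the argument by $x$ costs at most $\Lambda^Ch^{3/2}\|u\|[W]$ and leaves $h\langle u,\nabla\cdot W\rangle$. Since $h\le\theta$, the claim follows. ∎

*Proof of Lemma 3.9.* Take $f(x)=s|x|^2/2$. Let $(\alpha_j,\beta_j)$ be the first row of the $j$th power of the one-coordinate update matrix. Then $(\alpha_0,\beta_0)=(1,0)$ and
$$R_j=\eta\alpha_j+h\beta_j,\qquad\alpha_{j+1}=\alpha_j-sR_j,\qquad\beta_{j+1}=(1-\varepsilon)\beta_j+h\alpha_j .$$
With exact gradients, each coordinate of $x_N$ has variance
$$V(s)=\alpha_N^2+\beta_N^2+\sum_{j<N}(2\eta\alpha_j^2+2\varepsilon\beta_j^2).$$
Accuracy gives $sV(s)=1+O(\delta_0)$. Until $\alpha_j$ first drops below $\frac12$, it is nonincreasing and $\beta_j\asymp h\min(j,1/\varepsilon)$.

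Put $\varepsilon_1=\varepsilon+1/N$ and $K=\eta N+h^2N/\varepsilon_1$. If $K$ were a small multiple of $\kappa$, then for $s=1/\kappa$ we would have $\alpha_j\ge\frac12$ up to time $N$ and $V(s)\lesssim1+K$. This contradicts accuracy, so $K\gtrsim\kappa$. In particular $N\ge2$, since $K\le V(1)$ when $N=1$.

Now take $s=1$. Oracle noise $\mathcal N(0,\sigma^2I)$ adds $\sigma^2\sum_{j<N}R_j^2$ to the variance. With $\varsigma=\sigma^2/\delta_0$, accuracy for both oracles gives
$$\sum_{j<N}R_j^2\lesssim1/\varsigma .\tag{C.1}$$
Let $j_1$ be the first time at which $\alpha_j<\frac12$. Before it, $R_j\asymp\eta+h^2\min(j,1/\varepsilon)$. Since $K$ is large, $j_1\le N$, and
$$j_1\lesssim1+\min\big(1/\eta,\ 1/h+\varepsilon/h^2\big).$$
The Cauchy–Schwarz inequality and (C.1) give $j_1\gtrsim\varsigma$. Hence
$$\eta\lesssim1/\varsigma,\qquad\min(h,h^2/\varepsilon)\lesssim1/\varsigma .$$

If $N\le c\sigma^2\kappa$, the term $\eta N$ is too small to account for $K$. Therefore
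$$\varepsilon_1\lesssim h^2N/\kappa\le c\varsigma h^2 ,$$
which is the first claim. For small $c$, it follows that $h\lesssim1/\varsigma$ and $\varepsilon_1\lesssim ch$.

It remains to prove $\varsigma h^2\lesssim\eta$. This is immediate if $\eta\gtrsim h$. Otherwise $\eta+\varepsilon_1$ is a small multiple of $h$. The update matrix then has a nonreal eigenvalue $\lambda_+$ with
$$\arg\lambda_+\asymp h,\qquad|\lambda_+|^2\ge1-\eta-\varepsilon,\qquad|1-\lambda_+|\ge h .$$
We have $R_j=\mathrm{Re}\,(b(1-\lambda_+)\lambda_+^j)$ for some $b$ with $\mathrm{Re}\,b=1$. The range $j<1/(\eta+\varepsilon_1)$ contains many periods, so
$$\sum_{j<N}R_j^2\gtrsim\frac{h^2}{\eta+\varepsilon_1}.$$
By (C.1), $\varsigma h^2\lesssim\eta+\varepsilon_1$. The term $\varepsilon_1\lesssim c\varsigma h^2$ can be absorbed. ∎

*Proof of Lemma 3.10.* Let $\varphi(v,z)=z^2/4+(s(v)-\frac12)\chi(z)$ and $F=\partial_z\varphi=(\frac12+o(1))z$. Define
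$$\mathcal W=\frac{2\varphi+(1+a^2/8)q^2-azq/4}{1+a^2}\asymp q^2+\frac{z^2}{1+a^2}.$$
Along the increment $(hq-\eta F,-hF)$, the first-order change of the numerator is
$$-2\eta F^2+\tfrac\eta4(zF-q^2)\le-\tfrac\eta4(z^2+q^2).$$
The second-order change is $O((h^2+\eta^2)(z^2+q^2))$, which is absorbed.

Friction changes $\mathcal W$ by $O(\varepsilon\mathcal W)$. Before $\tau$, the drift and the second-order terms in $v$ change it by $O(\Lambda^2\omega\mathcal W)$. Both are $o(\varrho\mathcal W)$. Since $\sigma^2(\eta^2+h^2)\lesssim\eta$, including the noise gives
$$\mathcal W_{k+1}\le(1-c\varrho)\mathcal W_k+C\Lambda^2\varrho+m_k\qquad(N\le k<\tau),$$
with martingale differences satisfying $|m_k|\lesssim\Lambda\sqrt{\varrho\mathcal W_k}+\Lambda\sqrt{\eta\lambda}\,\mathcal W_k$.

We also have $\mathcal W_N\le e^{C\Lambda}$. To see this, replace $\varphi$ by $z^2/4$. Then $\sqrt{\mathcal W}$ is a norm in which the linear part of the update is a contraction. The remaining force and noise add at most $e^{C\Lambda}$ per step, and $N\le e^{2\Lambda}$.

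Put $U_k=\mathcal W_k+\Lambda^6$, so that $|m_k|/U_k\lesssim\sqrt\varrho\,\Lambda^{-2}$. In one step, $\log U_k$ increases by at most $O(1)$. Whenever $U_k\ge C\Lambda^6$,
$$\log U_{k+1}\le\log U_k-c\varrho+m_k/U_k .$$
By Azuma's inequality, with high probability the sum of the last terms over any $j$ consecutive steps is at most $1+c\varrho j/2$. Hence $\mathcal W_k\lesssim\Lambda^6$ from time $N+\lceil\Lambda^2/\varrho\rceil$ until $\min(\tau,2N)$.

This bounds $q_k$, and also $z_k$ when $a\le1$. For $a>1$ we have
$$z_{k+1}=(1-\eta/2)z_k+O(\eta\Lambda^3)+m_k'',$$
with martingale differences $|m_k''|\lesssim\Lambda\sqrt\eta$. Since $\varrho\le\eta$, a further $\lceil\Lambda^2/\varrho\rceil$ steps make the initial value negligible. Azuma's inequality for the geometrically weighted sum then gives $|z_k|\lesssim\Lambda^3$. ∎
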